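# A sharp criterion for boundedness and global convergence of online backpropagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for online backpropagation usually assume that the weights stay bounded. We determine when this assumption is true for networks with one hidden tanh layer, a linear output and the squared error. Suppose that the Gram matrix of the inputs has a strictly diagonally dominant inverse. Then the weights converge for every width, every nonzero target vector and every initial value, and for almost every initial value the limit has zero error. This holds for fixed, reshuffled and independently sampled patterns. Apart from the case of equality, the condition is also necessary: without it, an open set of initial values can lead to divergent weights and positive limiting error, even when the error function has no spurious local minimum. For J Gaussian inputs the transition occurs at input dimension (2/π)J². With a second hidden layer, gradient trajectories can be unbounded even for orthonormal inputs.

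**Keywords:** neural networks, backpropagation, online gradient method, boundedness of weights, global convergence, diagonal dominance.

**Mathematics Subject Classification (2020):** 68T07, 90C26, 62L20.

## Introduction

Backpropagation is the standard method for training feedforward networks. Its online form, the online gradient method (OGM), corrects the weights after each pattern. The patterns may come in a fixed order (OGM-F), be reshuffled in every cycle (OGM-SS), or be drawn independently (OGM-CS).

Wu, Wang, Cheng and Li [1] studied this method for one hidden layer, and Marakhimov and Khudaybergenov [2] for two. They obtain weak convergence, meaning that the gradient tends to zero, by assuming that the weights are bounded. For strong convergence, meaning that the weights have a limit, they also assume that the coordinate projections of the stationary set have no interior. The Łojasiewicz inequality can replace the second assumption, but the resulting theorems still need the first [3, 4]. A penalty term enforces boundedness [5], at the price of changing the function being minimized.

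Little is known about when the weights really are bounded. Josz and Li [6] proved boundedness of gradient trajectories for a chain of single sigmoid units. Kranz, Gallon, Dereich and Jentzen [7] showed that a gradient trajectory either converges or tends to infinity, and found targets for which it tends to infinity.

One also wants to know whether the limit fits the data. That backpropagation can fail has long been known [8]. Gori and Tesi [9] identified linear independence of the inputs as a condition excluding spurious local minima. Existing proofs of convergence to zero error rely on large width and random initialization [10], on a specially chosen initialization [11], or on ReLU units with orthogonal or nearly orthogonal inputs and a suitable random initialization [12, 13].

The aim of this paper is to answer both questions for one hidden tanh layer, by a condition that involves the inputs alone. Both layers are trained, and nothing is assumed about the width or the size of the initial weights.

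Several tools are borrowed. Our escape argument uses an analogue of the normalized margin of homogeneous networks [14, 15] and of the control functions in [16]. The divergent runs follow maximum margin directions, as in logistic regression [17]. The new ingredients are a Łojasiewicz inequality that stays valid at infinity (Lemma 1) and a maximum principle for saturated neurons (Lemma 2).

Sections 1 and 2 describe the network and the training methods. The results are stated in Section 3 and proved in Section 4. Section 5 concludes.

## 1 Problem statement

Let the training set be $\{x^j,O_j\}_{j=1}^J\subset\mathbb R^s\times\mathbb R$, with $O=(O_1,\dots,O_J)\ne0$. The network has $n\ge1$ hidden neurons, activation $g=\tanh$, and weights $w=(d,V)$, where $d\in\mathbb R^n$ and $V=(v_1,\dots,v_n)$, $v_i\in\mathbb R^s$. Hidden thresholds can be included by appending a constant coordinate to the inputs. Put

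$$z_{ij}=v_i\cdot x^j,\qquad h_i=(g(z_{ij}))_{j=1}^J,\qquad M=\max_{i,j}|z_{ij}|.$$

The outputs, residuals and errors are

$$y=\sum_i d_ih_i,\qquad r=y-O,\qquad E_j=\tfrac12r_j^2,\qquad E=\sum_jE_j .$$

Thus

$$\partial_{d_i}E=r\cdot h_i,\qquad \nabla_{v_i}E=\sum_j d_ir_jg'(z_{ij})x^j. \tag{1}$$

Let $K=(x^j\cdot x^l)$ be the Gram matrix, and write $A=K^{-1}$ when the inverse exists. The Euclidean norm is denoted by $|\cdot|$. We use

$$e^{-2|z|}\le g'(z)\le4e^{-2|z|},\qquad 1-|g(z)|\le g'(z),\qquad |g''|\le2g'.$$

## 2 Online training methods

Starting from $w^0$, the weights are updated by

$$w^{k+1}=w^k-\eta_k\nabla E_{j_k}(w^k). \tag{2}$$

For OGM-F and OGM-SS, the steps are grouped into cycles of length $J$. Each pattern occurs once in each cycle, and $\eta_k$ is constant within a cycle. We allow any sequence of permutations. For OGM-CS, the indices $j_k$ are independent and uniform on $\{1,\dots,J\}$.

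The training time is

$$t_k=1+\frac1J\sum_{l<k}\eta_l .$$

## 3 Main results

We use the following assumptions.

**(B1)** The learning rates are deterministic and positive, $\sum\eta_k=\infty$, and $\eta_k=O(k^{-a})$. Here $a>1/2$ for OGM-F and OGM-SS, and $a>3/4$ for OGM-CS.

**(B2)** The inputs are linearly independent.

**(B3)** $A_{jj}>\sum_{l\ne j}|A_{jl}|$ for every $j$.

For OGM-CS, Theorems 1 and 3 hold for all index sequences in an event of probability one that does not depend on $w^0$.

**Theorem 1.** *Let (B1)–(B3) hold, and fix the order of the patterns. For every $n\ge1$ and every $O\neq 0$:*

*(a) For every $w^0$, the sequence $w^k$ converges to a stationary point $w^*$ of $E$.*

*(b) For Lebesgue almost every $w^0$, we have $E(w^*)=0$, and $E(w^k)\le Ce^{-ct_k}$ with constants $c,C>0$ depending on the run.*

Call a run *trapped* if $|w^k|\to\infty$ and $E(w^k)$ tends to a positive limit. A *trap* is a nonempty open set of initial values whose runs are trapped whenever (B1) holds and $\sum\eta_k^2$ is small enough. For OGM-CS, this is required with probability at least $1-C\sum\eta_k^2$.

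**Theorem 2.** *(a) Let the inputs be nonzero and distinct up to sign. Suppose that they are linearly dependent, or that $A_{jj}<\sum_{l\ne j}|A_{jl}|$ for some $j$. Then, for a nonempty open set of targets, the network with $n=1$ has a trap. For these targets, trapped runs exist at every width.*

*(b) For every $n$ there are $4n$ linearly independent inputs, and a nonempty open set of targets, for which the network of width $n$ has a trap.*

The next theorem describes what remains true without (B3). Let $T\subset\{1,\dots,J\}$, and let $L\subset\mathbb R^T$ be spanned by some vectors in $\{\pm1\}^T$, possibly none. Define $\rho(T,L)$ to be $-P_{L^\perp}(O|_T)$ on $T$ and zero outside $T$, where $P$ denotes orthogonal projection. These vectors form a finite set $\mathcal R$, which contains $0$ and $-O$.

**Theorem 3.** *Under (B1) and (B2), every run satisfies $|w^k|=O(\log t_k)$ and $\nabla E(w^k)\to0$. Moreover, $r(w^k)$ converges to an element of $\mathcal R$.*

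The proofs also cover the gradient flow $\dot w=-\nabla E(w)$, for which all discretization errors vanish. In this form, Theorem 1(a) does not extend to the depth considered in [2].

**Proposition 4.** *There is a network $y=d\cdot g(Bg(Vx))$ with two hidden layers, and a training set with orthonormal inputs, for which the gradient flow of $E$ has an unbounded trajectory with positive limiting error.*

**Proposition 5.** *Let the inputs be independent standard Gaussian vectors in $\mathbb R^s$, and let $J\to\infty$ with $s/J^2\to\lambda\in(0,\infty)$. With probability tending to one, (B2) and (B3) hold if $\lambda>2/\pi$, and the hypothesis of Theorem 2(a) holds if $\lambda<2/\pi$.*

We add three remarks.

(1) Condition (B3) says that $\sigma_j(A\sigma)_j>0$ for all $\sigma\in\{\pm1\}^J$ and all $j$. Equivalently, under every labelling, every input is a support vector with positive multiplier (see [18]). It holds for orthogonal inputs. It also holds for one-hot inputs with a threshold coordinate, where $A=I-\mathbf 1\mathbf 1^T/(J+1)$.

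(2) Near the limit in Theorem 1(b), the zero-error weights form a manifold of positive dimension. So the assumption on the stationary set used in [1, 2] fails there.

(3) Under (B2), every stationary point with positive error is a strict saddle, as shown in Section 4.4. The traps for independent inputs therefore occur although every local minimum is global.

## 4 Proofs

The letters $c,C$ denote positive constants whose values may change. In Sections 4.2–4.4 they may depend on the run.

### 4.1 Lemmas on the error function

Under (B2), formula (1) gives

$$|d_ir_j|\,g'(z_{ij})\le C|\nabla E|\qquad\text{for all } i,j. \tag{3}$$

In particular, a stationary point has $r=0$ or $d=0$. Put $\Sigma=\{\frac12|\rho|^2:\rho\in\mathcal R\}$.

**Lemma 1.** *Let (B2) hold. With $C$ independent of $w$:*

*(a) If $|\nabla E|\le1$, some $\rho\in\mathcal R$ satisfies $|r-\rho|^2+|E-\frac12|\rho|^2|\le C|\nabla E|$.*

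*(b) $\operatorname{dist}(E,\Sigma)\le Ce^{4M}|\nabla E|^2$.*

*Proof.* Write $\gamma=|\nabla E|$. If $\gamma=0$, then $r\in\{0,-O\}$, so assume $\gamma>0$.

(a) Let $\sigma_{ij}\in\{\pm1\}$ be the sign of $z_{ij}$, with either choice at zero. By (3),

$$|d_ir_j|\,|\sigma_{ij}-h_{ij}|\le C\gamma. \tag{4}$$

Put $I=\{i:|d_i|\ge\sqrt\gamma\}$ and $T=\{j:|r_j|\ge\sqrt\gamma\}$. Let $L$ be the span of the vectors $\sigma_i|_T$, $i\in I$. Dividing (4) by $|r_j|$ or by $|d_i|$, we obtain

$$y|_T=\sum_{i\in I}d_i\sigma_i|_T+O(\sqrt\gamma),\qquad 
\sigma_i|_T\cdot r|_T=h_i\cdot r+O(\sqrt\gamma)=O(\sqrt\gamma)\quad(i\in I).$$

The first relation gives $P_{L^\perp}(r|_T)=-P_{L^\perp}(O|_T)+O(\sqrt\gamma)$. The second gives $P_L(r|_T)=O(\sqrt\gamma)$, with a uniform constant because there are finitely many families of sign vectors. Hence $|r-\rho|\le C\sqrt\gamma$ for $\rho=\rho(T,L)$.

Since $\rho\cdot(\rho+O)=0$,

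$$E-\tfrac12|\rho|^2=\tfrac12|r-\rho|^2+\sum_id_i\,\rho\cdot h_i .$$

For $i\notin I$, both $d_i$ and $\rho\cdot h_i$ are $O(\sqrt\gamma)$. For $i\in I$, we have $\rho\cdot\sigma_i=0$. Also $|\rho_j|\le|r_j|+C\sqrt\gamma\le C|r_j|$ on $T$. Thus (4) gives $|d_i\,\rho\cdot(h_i-\sigma_i)|\le C\gamma$, which proves (a).

(b) By (3), $|d||r|\le Ce^{2M}\gamma$. Since $0<|O|\le|r|+C|d|$, either $|d|\ge c$ or $|r|\ge c$. In the first case $E\le Ce^{4M}\gamma^2$. In the second case $|d|\le Ce^{2M}\gamma$, and

$$\big|E-\tfrac12|O|^2\big|=\big|d\cdot\nabla_dE-\tfrac12|y|^2\big|\le Ce^{4M}\gamma^2 .$$

Both $0$ and $\frac12|O|^2$ belong to $\Sigma$. □

The next lemma is the only place where (B3) is used.

**Lemma 2.** *Let (B2) and (B3) hold. There is no sequence of nonstationary weights along which*

$$|w|\to\infty,\qquad M\ge c|w|,\qquad |\nabla E|=o(|r|),\qquad \frac{\nabla E}{|\nabla E|}+\frac w{|w|}\to0. \tag{5}$$

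*Proof.* Suppose that there is one. Put $u_{ij}=-d_ir_jg'(z_{ij})/|\nabla E|$. The last relation in (5) gives $\sum_ju_{ij}x^j=v_i/|w|+o(1)$. Taking inner products with the inputs and multiplying by $A$, we get

$$u_i=Az_i/|w|+o(1).$$

If $|z_{ij}|\ge M-O(1)$, then (B3) gives $\operatorname{sign}(z_{ij})(Az_i)_j\ge cM-O(1)$. Therefore

$$|z_{ij}|\ge M-O(1)\quad\Longrightarrow\quad\liminf\ \operatorname{sign}(z_{ij})u_{ij}>0. \tag{6}$$

Pass to a subsequence on which $r/|r|\to\hat r$, the maximum $M$ is attained at a fixed pair of indices, and $\max_l|d_l|$ is attained at a fixed index $i$. Applying (6) to the pair attaining $M$ gives

$$|\nabla E|\le C|d_i||r|\,g'(M).$$

In particular $d_i\ne0$. If $\hat r_j\ne0$, this inequality and (3) imply $g'(z_{ij})\le Cg'(M)$. Hence $|z_{ij}|\ge M-O(1)\to\infty$. By (6), eventually $\operatorname{sign}z_{ij}=-\operatorname{sign}(d_ir_j)$ for each such $j$. Consequently

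$$\operatorname{sign}(d_i)\,\frac{r\cdot h_i}{|r|}\longrightarrow-\sum_j|\hat r_j|\le-1 .$$

This contradicts $|r\cdot h_i|\le|\nabla E|=o(|r|)$. □

We also need a version at infinity of the Bochnak–Łojasiewicz inequality. The real exponential field is o-minimal [19], and $E$ is definable in it. We use the following standard facts [20]. Definable subsets of $\mathbb R$ are finite unions of points and intervals. A definable family of nonempty sets has a definable selection. A definable function of one variable is eventually $C^1$ and monotone, and its derivative is definable.

**Lemma 3.** *Let $e\in\mathbb R$, and put $\Phi=-\log(E-e)$ on $\{E>e\}$. If $|w_m|\to\infty$ and $\Phi(w_m)/|w_m|\to\ell\in(0,\infty)$, then $\liminf|\nabla\Phi(w_m)|\ge\ell$.*

*Proof.* Otherwise there are $0<\ell_1<\ell_2<\ell$ for which the definable set

$$Z=\{w:\ E(w)>e,\ \Phi(w)\ge\ell_2|w|,\ |\nabla\Phi(w)|\le\ell_1\}$$

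is unbounded. It then contains a definable $C^1$ curve $p(R)$ with $|p(R)|=R$ for all large $R$. Each coordinate of $p'(R)$ has a limit in $[-\infty,\infty]$. By l'Hôpital's rule, it is the limit of the same coordinate of $p(R)/R$. Thus $|p'(R)|\to1$. Integration gives $\Phi(p(R))\le(\ell_1+o(1))R$, contradicting $p(R)\in Z$. □

### 4.2 Reduction to a perturbed gradient flow

We remove the fluctuation caused by the order of the patterns, using a correction of a kind familiar in stochastic approximation. Put

$$\beta_{k,j}=\sum_{l\ge k}\eta_l\Big(\mathbf 1_{\{j_l=j\}}-\frac1J\Big),\qquad\theta_k=\eta_k+\max_j|\beta_{k,j}| .$$

Note that $|\beta_{k+1,j}|\le\theta_k$.

**Lemma 4.** *Under (B1), these series converge, and $\theta_k\le Ct_k^{-1-\varepsilon}$ for some $\varepsilon\in(0,\frac12)$. For OGM-CS this holds almost surely.*

*Proof.* We may assume $a<1$, so that $t_k=O(k^{1-a})$. For OGM-F and OGM-SS, complete cycles contribute zero. Hence $\theta_k\le2\eta_k$, and we use $a>1-a$.

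For OGM-CS, the terms are independent and centred, with summable variances. Hoeffding's inequality and the Borel–Cantelli lemma give $\theta_k=O(k^{1/2-a}\log k)$. Now we use $a-\frac12>1-a$. □

Define $\hat w^k=w^k-\sum_j\beta_{k,j}\nabla E_j(w^k)$. By (2),

$$\hat w^{k+1}-\hat w^k=-\frac{\eta_k}J\nabla E(w^k)-\sum_j\beta_{k+1,j}\big[\nabla E_j(w^{k+1})-\nabla E_j(w^k)\big]. \tag{7}$$

Let $w(t)$ be the piecewise linear curve with $w(t_k)=\hat w^k$. Then $\dot w=-\nabla E(w)+\xi$, where on $(t_k,t_{k+1})$

$$\xi=\nabla E(w(t))-\nabla E(w^k)-\frac J{\eta_k}\sum_j\beta_{k+1,j}\big[\nabla E_j(w^{k+1})-\nabla E_j(w^k)\big]. \tag{8}$$

From now on, quantities without an argument are evaluated at $w(t)$.

**Lemma 5.** *Let (B1) and (B2) hold, and put $D=1+|d(t)|$. For large $t$,*

$$D\le C\sqrt t,\qquad|\xi|\le Ct^{-1-\varepsilon}\big(D|r|+D^2|\nabla E|\big). \tag{9}$$

*For $t\in[t_k,t_{k+1}]$, the bound on $|\xi|$ also holds for $|w(t)-w^k|$, $|r-r(w^k)|$ and $|\nabla E-\nabla E(w^k)|$.*

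*Proof.* Once $n\eta_k\le1$, the update (2) gives, with $j=j_k$ and $r_j=r_j(w^k)$,

$$|d^{k+1}|^2\le|d^k|^2-2\eta_kr_j(r_j+O_j)+\eta_kr_j^2\le|d^k|^2+\eta_kO_j^2 .$$

Thus $D_k:=1+|d^k|\le C\sqrt{t_k}$, and $\theta_kD_k^2\to0$.

Fix a large $k$. Introduce the norm $|(d,V)|_*=|d|+D_k|V|$, and put $N=|r(w^k)|+D_k|\nabla E(w^k)|$. By (3), $|\nabla E_j(w^k)|_*\le CN$ for every $j$. On the convex set $\{|d|\le2D_k\}$ we have $|r|\le CD_k$, and differentiation gives

$$|r(w)-r(w')|\le C|w-w'|_*,\qquad|\nabla E_j(w)-\nabla E_j(w')|\le CD_k|w-w'|_* . \tag{10}$$

The $d$-components of $w^{k+1}$, $\hat w^k$ and $\hat w^{k+1}$ differ from $d^k$ by $O(\theta_kD_k)$, so these points lie in that set. Using $\theta_kD_k^2\to0$, we obtain in turn

$$|w^{k+1}-w^k|_*\le C\eta_kN,\qquad|\nabla E_j(w^{k+1})|_*\le CN,\qquad|w(t)-w^k|_*\le C\theta_kN .$$

By (8) and (10), $|\xi|$ and the three differences in the statement are at most $C\theta_kD_kN$.

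In particular, $N$ differs from $|r|+D_k|\nabla E|$ by at most $C\theta_kD_k^2N\le N/2$. Hence $N\le2(|r|+D_k|\nabla E|)$. Since $D/D_k\to1$ and $t/t_k\to1$, the lemma follows. □

### 4.3 Proof of Theorem 3

By (9) and Young's inequality, for large $t$,

$$\dot E\le-\tfrac12|\nabla E|^2+Ct^{-2-2\varepsilon}D^2E. \tag{11}$$

The coefficient of $E$ is integrable. Hence $E$ tends to a finite limit $E_\infty$, and $\int|\nabla E|^2dt<\infty$. Lemma 1(a) shows that $E_\infty\in\Sigma$.

Put $F=E-E_\infty$. As $\Sigma$ is finite, eventually $|F|=\operatorname{dist}(E,\Sigma)\le1$. Lemma 1 then gives

$$|F|\le C|\nabla E|,\qquad|F|\le Ce^{4M}|\nabla E|^2. \tag{12}$$

Suppose that $D\le Ct^\alpha$ with $0<\alpha\le\frac12$, as is true for $\alpha=\frac12$. Put $\nu=\min(1,1+2\varepsilon-2\alpha)>0$. By (11) and (12),

$$\dot F\le-cF^2+Ct^{-1-\nu}.$$

Since $2\nu\le1+\nu$, a large multiple of $t^{-\nu}$ is a strict supersolution. Therefore $F\le Ct^{-\nu}$. Integrating (11) and using (9), we find

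$$\int_t^\infty\big(|\nabla E|^2+|\dot w|^2\big)\le Ct^{-\nu}. \tag{13}$$

By the Cauchy–Schwarz inequality, the curve has length at most $Ct^{(1-\nu)/2}$ on $[t,2t]$.

If $\alpha>\varepsilon$, summing over dyadic intervals gives $|w|\le Ct^{\alpha-\varepsilon}$. We can then repeat the argument with $\alpha-\varepsilon$ in place of $\alpha$. After finitely many repetitions, $\alpha\le\varepsilon$ and $\nu=1$. Thus

$$F\le C/t,\qquad|w|\le C\log t. \tag{14}$$

The Hessian of $E$ is $O(D^2)=O(\log^2t)$. Applying (13) on $[t,t+1]$ therefore gives $|\nabla E|\le Ct^{-1/2}\log^2t\to0$. By Lemma 1(a), $\operatorname{dist}(r,\mathcal R)\to0$. Since $r$ is continuous in $t$ and $\mathcal R$ is finite, $r$ converges. Lemma 5 transfers these conclusions to $w^k$. □

### 4.4 Proof of Theorem 1

*Proof of (a).* By Lemma 5 and Theorem 3, it suffices to show that $w(t)$ has finite length. Suppose that its length is infinite. We shall construct a sequence satisfying (5). All estimates are for large $t$.

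**Step 1: a decreasing energy.** Put $\delta=\varepsilon/3$. By (9) and (14), $|\xi|\le t^{-1-2\delta}$. Define

$$G=F+t^{-1-2\delta}.$$

Using $|\nabla E||\xi|\le t^{-\delta}|\nabla E|^2+t^{\delta}|\xi|^2$, we get

$$\dot G\le-(1-t^{-\delta})|\nabla E|^2-t^{-2-2\delta}. \tag{15}$$

Since $G\to0$, (14) and (15) give $ct^{-1-2\delta}\le G\le C/t$. So $\Lambda=-\log G$ is increasing and comparable to $\log t$.

Let $\mathcal T=\{t:|\nabla E|\ge t^{-1-\delta}\}$. Outside $\mathcal T$ we have the integrable bound $|\dot w|\le2t^{-1-\delta}$. On $\mathcal T$,

$$|\xi|\le t^{-\delta}|\nabla E|,\qquad0<G-F\le t^{-\delta}|\nabla E|. \tag{16}$$

**Step 2: the hidden weights grow logarithmically.** Put $\vartheta=(1+\delta)/(1+2\delta)\in(\frac12,1)$. On $\mathcal T$, (12) gives

$$G^\vartheta\le|F|^{1/2}+t^{-1-\delta}\le Ce^{2M}|\nabla E| .$$

Together with (15) and (16), this yields

$$|\dot w|\le-Ce^{2M}\frac{d}{dt}G^{1-\vartheta}\qquad\text{on }\mathcal T.$$

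Suppose that $M(\tau)\le\frac14(1-\vartheta)\log\tau$ at some large time $\tau$. While the length travelled after $\tau$ is at most $1$, we have $M\le M(\tau)+C$. This length is therefore at most

$$C\tau^{(1-\vartheta)/2}G(\tau)^{1-\vartheta}+C\tau^{-\delta}\le C\tau^{-(1-\vartheta)/2}+C\tau^{-\delta}<1 .$$

It never reaches $1$, contrary to our assumption. Hence $M\ge c\log t$ for all large $t$. By (14) and $M\le C|w|$,

$$M,\ |w|\ \text{and}\ \Lambda\ \text{are all comparable to }\log t. \tag{17}$$

**Step 3: the motion is almost radial at some times.** By (17), $Q=\log(\Lambda/|w|)$ is bounded. On $\mathcal T$ put

$$q=\frac{|w||\nabla E|}{G\Lambda},\qquad\kappa=-\frac{w\cdot\nabla E}{|w||\nabla E|}\le1 .$$

By (15) and (16),

$$\dot Q\ge\frac{|\nabla E|}{|w|}\Big[(1-t^{-\delta})q-\kappa-t^{-\delta}\Big]\qquad\text{on }\mathcal T. \tag{18}$$

Outside $\mathcal T$ we have $\dot Q\ge-|\dot w|/|w|$, and the right side is integrable there. Since $|w|\to\infty$, we have $\int|\dot w|/|w|=\infty$. It follows that $\int_{\mathcal T}|\nabla E|/|w|=\infty$.

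As $Q$ is bounded, there is a sequence of times in $\mathcal T$, tending to infinity, along which the bracket in (18) has upper limit at most $0$. Along this sequence $\limsup q\le1$, so (17) gives $|\nabla E|\le CG$. By (16), $F/G\to1$.

Pass to a subsequence on which $\Lambda/|w|$ converges, and apply Lemma 3 to $\Phi=-\log(E-E_\infty)$. Since $|\nabla\Phi|=|\nabla E|/F$, it gives $\liminf q\ge1$. Therefore $\kappa\to1$, which is the last relation in (5).

Finally, $|\nabla E|\le CF\le C|r|^2$ along the sequence, and $\nabla E\to0$. Hence $|\nabla E|^2=o(|r|^2)$. With (17), all the relations in (5) hold. This contradicts Lemma 2. □

*Proof of (b).* A stationary point $w^*$ with positive error has $d=0$ and $r=-O$. Its Hessian $H$ has the quadratic form

$$(d',V')\longmapsto\Big|\sum_id_i'h_i\Big|^2-2\sum_id_i'\,v_i'\cdot\sum_jO_jg'(z_{ij})x^j .$$

By (B2), the inner sums over $j$ are nonzero, so $H$ has a negative eigenvalue.

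We apply the usual cone argument for unstable equilibria. Let $P_-$ be the projection onto the negative eigenspaces of $H$, and let $P_+=I-P_-$. Choose $\mu>0$ such that all negative eigenvalues are at most $-\mu$. Take an open ball $U$ about $w^*$ on which $\|\nabla^2E-H\|\le\mu/20$.

Consider two runs that stay in $U$ for $k\ge k_0$, and let $\Delta_k$ be the difference of their corrected iterates $\hat w^k$. On $U$, the map $w^k\mapsto\hat w^k$ is the identity plus an $O(\theta_k)$-Lipschitz map. Each bracket in (7) is an $O(\eta_k)$-Lipschitz function of $w^k$. Thus, for large $k_0$ and $\tau_k=\eta_k/J$,

$$|\Delta_{k+1}-(I-\tau_kH)\Delta_k|\le\tfrac1{10}\mu\tau_k|\Delta_k| .$$

If $\Delta_k\ne0$ and $|P_-\Delta_k|\ge|P_+\Delta_k|$, it follows that

$$|P_-\Delta_{k+1}|\ge(1+\tfrac45\mu\tau_k)|P_-\Delta_k|,\qquad|P_+\Delta_{k+1}|\le(1+\tfrac15\mu\tau_k)|P_-\Delta_k| .$$

The cone condition then persists and $|\Delta_k|\to\infty$, which is impossible. So the values $\hat w^{k_0}$ of all such runs lie on a Lipschitz graph over a subset of the range of $P_+$. They form a null set, and so do the corresponding values $w^{k_0}$.

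Each step (2) is an analytic map whose Jacobian determinant is not identically zero. Indeed, on $\{r_j=0\}$, where $j=j_k$, this determinant equals $1-\eta_k|\nabla y_j|^2$. The quantity $|\nabla y_j|$ is unbounded on that set: let $d_1\to\infty$ with $d_1g(z_{1j})=O_j$ and the other $d_i$ zero. Hence each step is a local diffeomorphism outside a null set, and preimages of null sets are null.

Countably many balls $U$ cover the stationary points of positive error. Taking the union over these balls and over $k_0$, we conclude that $E(w^*)=0$ for almost every $w^0$.

At such a limit $d\ne0$, since $O\ne0$. So (3) gives $|\nabla E|^2\ge cE$ near $w^*$, and (11) gives $\dot E\le-cE$ for large $t$. Lemma 5 and $|\nabla E|\le C|r|$ give $E(w^k)\le CE(w(t_k))$, which proves the rate. □

### 4.5 Proof of Theorem 2

**Lemma 6.** *Let $a_1,\dots,a_n\in\mathbb R^s$ satisfy $|a_i\cdot x^j|\ge1$ for all $i,j$. Put $\sigma_{ij}=\operatorname{sign}(a_i\cdot x^j)$ and $T_i=\{j:|a_i\cdot x^j|=1\}$. Suppose that:*

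*(i) $a_i=\sum_{j\in T_i}\alpha_{ij}\sigma_{ij}x^j$ with $\alpha_{ij}\ge0$;*

*(ii) the vectors $\sigma_1,\dots,\sigma_n$ are linearly independent;*

*(iii) the least squares residual $\rho=\sum_id_i^*\sigma_i-O$, with optimal coefficients $d^*$, satisfies $d_i^*\rho_j\sigma_{ij}<0$ for all $j\in T_i$.*

*Then the network has a trap.*

*Proof.* Write $v_i=\mu_ia_i+p_i$ with $p_i\perp a_i$. Consider the open set

$$\Omega=\{w:\ |d-d^*|<\zeta,\quad\mu_i>\mu_0,\quad|p_i|^2<R\mu_i\ \text{ for all }i\}.$$

We choose $\zeta$ small, then $R$ large, then $\mu_0$ large. Finally, we require $\sup_k\theta_k$ to be small. This last condition holds when $\sum\eta_k^2$ is small. For OGM-CS it holds with probability at least $1-C\sum\eta_k^2$, by Kolmogorov's inequality.

Where $d$ is bounded, the $\nabla E_j$ are bounded and Lipschitz, uniformly in $V$. So, by induction on $k$, we have $w^k=w(t_k)+O(\theta_k)$ as long as $w(t)$ has stayed in $\overline\Omega$. Formula (8) and $|g''|\le2g'$ then give

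$$\dot d_i=-r\cdot h_i+O(\theta_k),\qquad\dot v_i=\sum_j\big(-d_ir_j+O(\theta_k)\big)g'(z_{ij})x^j. \tag{19}$$

Put $\pi_{ij}=\sigma_{ij}p_i\cdot x^j$. In $\overline\Omega$ we have $\sigma_{ij}z_{ij}=\mu_i+\pi_{ij}\ge\mu_i/2$ for $j\in T_i$, and $\sigma_{ij}z_{ij}\ge(1+c)\mu_i$ for $j\notin T_i$. In particular $h_i$ is close to $\sigma_i$, and $r$ is close to $\rho$. By (iii) and (19),

$$\dot v_i=\sum_jc_{ij}(t)e^{-2|z_{ij}|}\sigma_{ij}x^j,\qquad|c_{ij}|\le C,\qquad c_{ij}\ge c\ \text{ for }j\in T_i .$$

By (i), $\sum_{j\in T_i}\alpha_{ij}\pi_{ij}=0$, so $\pi_{ij}\le0$ for some $j\in T_i$. Take inner products of $\dot v_i$ with $a_i$ and with $p_i$, and use $ue^{-2u}\le1$ for real $u$. We obtain

$$\dot\mu_i\ge c_1e^{-2\mu_i},\qquad\frac d{dt}|p_i|^2\le C_1e^{-2\mu_i}. \tag{20}$$

Here the terms with $j\notin T_i$ are absorbed by taking $\mu_0$ large, and $c_1,C_1$ do not depend on $R$. Choose $R>C_1/c_1$. Then both $\mu_i$ and $R\mu_i-|p_i|^2$ increase.

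Let $S$ be the matrix with rows $\sigma_i$. Since $S\rho=0$,

$$\dot d=-SS^T(d-d^*)+O\big(\max_i|h_i-\sigma_i|+\theta_k\big). \tag{21}$$

By (ii), $SS^T$ is positive definite. Thus $|d-d^*|$ decreases whenever it equals $\zeta$, and the curve cannot leave $\Omega$.

Now (20) gives $\mu_i\to\infty$, so $h_i\to\sigma_i$. By (21), $d\to d^*$ and $r\to\rho\ne0$. Any ball whose closure lies in $\Omega$ is therefore a trap. □

Condition (iii) is open in $O$. In each part of Theorem 2 it is therefore enough to exhibit one target vector.

*Proof of Theorem 2(a).* Call $\sigma\in\{\pm1\}^J$ realizable if the inequalities $\sigma_jv\cdot x^j\ge1$ have a solution $v$. The solution $a(\sigma)$ of least norm satisfies (i), by the Karush–Kuhn–Tucker conditions.

We claim that for some realizable $\sigma$, at least one of these inequalities is strict at $a(\sigma)$. Suppose instead that $a(\sigma)\cdot x^j=\sigma_j$ always holds. Then no two inputs are parallel, since they are distinct up to sign. Hence, for each $j$, there are two realizable sign vectors differing only in position $j$. A relation $\sum_lc_lx^l=0$ gives $c\cdot\sigma=0$ for both of them, so $c_j=0$.

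Thus the inputs are independent, and every $\sigma$ is realizable. The multipliers in (i) are then $\sigma_j(A\sigma)_j$, and they are nonnegative. Minimizing over $\sigma$ gives $A_{jj}\ge\sum_{l\ne j}|A_{jl}|$ for all $j$. This contradicts the hypothesis and proves the claim.

Take such a $\sigma$ and put $a_1=a(\sigma)$. Since $T_1$ is a proper subset of $\{1,\dots,J\}$, we can choose numbers $\omega_j$ that are positive on $T_1$ and have sum zero. For $O_j=\sigma_j(1+\omega_j)$, we get $d^*=1$ and $\rho_j\sigma_j=-\omega_j$. Lemma 6 applies.

At larger widths, start the additional neurons at $d_i=0$, $v_i=0$. They never move. □

*Proof of Theorem 2(b).* In $\mathbb R^n$, take the $2n$ vectors $e_i\pm2\sum_{l\ne i}e_l$ and their doubles. Append to each of these $4n$ vectors a different standard basis vector of $\mathbb R^{4n}$. The resulting inputs are independent. Denote the undoubled ones by $x^{i,\pm}$, and put

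$$a_i=\tfrac13(x^{i,+}+x^{i,-}).$$

Then $a_i\cdot x^{i,\pm}=1$, while $|a_i\cdot x|\ge4/3$ for every other input $x$. This gives (i).

The vector $\sigma_i$ equals $1$ at each $x^{l,+}$. At $x^{l,-}$ it equals $1$ if $l=i$ and $-1$ otherwise. This gives (ii).

Let $\rho$ equal $-1$ on the undoubled inputs and $1$ on the doubled ones. Doubling does not change the signs, so $\rho\perp\sigma_i$ for all $i$. For $O=\sum_i\sigma_i-\rho$ we have $d_i^*=1$, and (iii) holds. □

### 4.6 Proofs of Propositions 4 and 5

*Proof of Proposition 4.* Index the second hidden layer by $k\in\{1,\dots,5\}$, and the first by the ten pairs $e=(l,m)$ with $1\le l<m\le5$. Index the patterns by the fifteen sets $U\subset\{1,\dots,5\}$ of size $1$ or $2$. The inputs form the standard basis of $\mathbb R^{15}$. The target is $5$ if $|U|=1$ and $-2$ if $|U|=2$.

The group $S_5$ acts orthogonally on the weights by permuting these indices. When it reverses a pair, it also changes the signs of the incoming and outgoing weights of that neuron. Since $g$ is odd, the action preserves $E$. Its fixed subspace is therefore invariant under the flow. With $\chi_U(e)=\mathbf 1_U(l)-\mathbf 1_U(m)$, this subspace is

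$$d_k=d,\qquad B_{ke}=b\,\chi_{\{k\}}(e),\qquad V_{eU}=-z_{|U|}\chi_U(e).$$

Put $h_q=g(z_q)$. Since $\sum_e\chi_{\{k\}}(e)\chi_U(e)=5\cdot\mathbf 1_U(k)-|U|$, a pattern of size $q$ has output $d\,\psi_q(bh_q)$, where

$$\psi_1(u)=4g(u)-g(4u),\qquad\psi_2(u)=3g(2u)-2g(3u).$$

Let $r_q$ be its residual. On the subspace, $E=\frac52r_1^2+5r_2^2$ and $|w|^2=5d^2+20b^2+20z_1^2+60z_2^2$. With $\psi_q$ and $\psi_q'$ evaluated at $bh_q$, the flow is

$$\dot d=-r_1\psi_1-2r_2\psi_2,\qquad\dot b=-\tfrac d4\big(r_1h_1\psi_1'+2r_2h_2\psi_2'\big),$$

$$\dot z_1=-\tfrac{db}4r_1\psi_1'g'(z_1),\qquad\dot z_2=-\tfrac{db}6r_2\psi_2'g'(z_2).$$

Start at $d=1$, $h_1=h_2=0.9$ and a large value $b=b_0$. Consider the region $|d-1|\le0.1$, $h_1,h_2\ge3/4$, $b\ge b_0$. In it, $\psi_1\to3$ and $\psi_2\to1$ uniformly as $b\to\infty$. Also $r_1\le-1$, $\psi_1'\ge ce^{-2b}$ and $|\psi_2'|\le Ce^{-3b}$. Hence

$$\dot d=-11(d-1)+o(1),\qquad\dot b\ge ce^{-2b},\qquad\dot z_1\ge0,\qquad|\dot z_2|\le Cbe^{-b}\,\dot b .$$

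For large $b_0$ the total change of $z_2$ is small, so the trajectory stays in the region. Thus $b\to\infty$, $d\to1$ and $(r_1,r_2)\to(-2,3)$. □

*Proof of Proposition 5.* Write $K/s=I+\Delta$. The standard singular value bounds for Gaussian matrices [21] give $\|\Delta\|=O(\sqrt{J/s})=O(J^{-1/2})$ with probability tending to one. Then

$$sA=I-\Delta+\Delta^2(I+\Delta)^{-1},$$

and each row of the last term has $\ell^1$ norm at most $\sqrt J\cdot O(J^{-1})=o(1)$. In particular $sA_{jj}=1+o(1)$.

Given $x^j$, the entries $\Delta_{jl}$ with $l\ne j$ are independent $N(0,|x^j|^2/s^2)$ variables. Gaussian concentration and a union bound give

$$\sum_{l\ne j}|\Delta_{jl}|\longrightarrow\sqrt{2/(\pi\lambda)}$$

in probability, uniformly in $j$. Comparing this limit with $1$ proves both assertions. □

## 5 Conclusion

For one hidden tanh layer and a linear output, diagonal dominance of the inverse Gram matrix decides whether online backpropagation keeps its weights bounded for all targets and initial values. Under strict dominance, the method converges to zero error from almost every initial value, at every width. Linear independence alone gives convergence of the outputs and at most logarithmic growth of the weights, but it does not prevent traps.

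Two questions remain. Our criterion does not cover matrices $A$ that are weakly but not strictly dominant. Also, when dominance fails, we do not know whether a width large compared with $J$ makes the trapped initial values a null set for all independent inputs.
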